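# An Existence Result and Its Converse for Optimal Economic Growth Problems

Claude

*Autonomous unpublished manuscript*

Balder's existence theorem for Lagrange problems with unbounded time domain is strengthened. The cost is taken as an upper improper integral. Closed state constraints, convexity, property (K) and local compactness hypotheses are retained, while the hypothesis at infinity is reduced to a one-sided form of quasi-uniform convergence. This is strictly weaker than the tail condition of Dmitruk and Kuz'kina, and the theorems of Balder and Besov follow. A converse is also proved, under the same structural assumptions, for a compact set of initial states. On any open set of reweightings and linear perturbations of the cost on which the optimal value is finite, all the problems are solvable if and only if all their minimizing sequences satisfy the new hypotheses.

## 1. INTRODUCTION

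An existence theorem for a control problem on $[0,\infty)$ needs hypotheses of two kinds. Those of the first kind give compactness and lower closure on bounded intervals, and they are well understood. Those of the second kind prevent a minimizing sequence from collecting a gain at ever later dates, a gain which its limit would never receive.

Balder [1, Theorem 3.6], generalizing Baum [2], excluded such behavior by strong uniform integrability of the negative parts of the running costs. Dmitruk and Kuz'kina [3] saw that signed integrals suffice. They required the cost accumulated on $[T,S]$ to be bounded below, uniformly over the admissible pairs, by a quantity which tends to zero as $T\to\infty$. Besov [4] established existence under this condition in the general framework of [1]. Related results are in [5–7]. In all three of [1, 3, 4], a single date must serve for all pairs under consideration. This rules out quite ordinary problems in which one can pay now and recover part of the payment a little later.

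Here the date is allowed to depend on the pair, within a finite list. The resulting condition is a one-sided version of the quasi-uniform convergence of Arzelà [9, Section IV.6]. Theorem 3.2 shows that, together with the local hypotheses, it gives existence.

The harder question is whether anything weaker would do. A single problem can have a solution by accident, so we ask for solvability which persists when the discount factor is changed and a linear term is added to the cost. Theorem 3.5 shows that the new condition is then necessary, and that so are the local uniform integrability hypotheses. It assumes closed state constraints, convexity, property (K), a compact set of initial states and finite optimal values. When all perturbations are allowed, the new condition also has a path-by-path equivalent in terms of the value function.

The idea that attainment of infima forces compactness is due to James [10]. For its coercive and one-sided forms see [11–13, 16]. We use it through an inequality of Simons [14]. In our situation the weights are positive and may range over an arbitrarily small open set, and the cost is only an upper limit.

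Appendix A contains the local lower closure result. Appendix B applies it to exponential discounting, with the cost taken as a lower limit.

## 2. BASIC RESULTS

For a measurable $g:[0,\infty)\to(-\infty,+\infty]$, an integral over a bounded set means $\int g^+-\int g^-$, with $(+\infty)-(+\infty)=+\infty$. Throughout,

$$\int_T^\infty g\equiv\limsup_{S\to\infty}\int_T^S g. \tag{2.1}$$

This is the improper integral whenever that exists, and the Lebesgue integral whenever $g^+$ or $g^-$ is integrable. We write $L_{1,\mathrm{loc}}$ for the locally integrable functions on $[0,\infty)$. A set of functions is *locally uniformly integrable* if it is uniformly integrable over every $[0,T]$.

**DEFINITION 2.1.** A set $G\subset L_{1,\mathrm{loc}}$ has *quasi-uniform tails* if for every sequence $T_n\to\infty$ and every $\varepsilon>0$ there is $N$ such that

$$\max_{n\le N}\int_{T_n}^\infty g\ \ge-\varepsilon\qquad\text{for all } g\in G.$$

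Thus $G$ fails to have this property precisely when there are $T_n\to\infty$, $d>0$ and $g_k\in G$ with

$$\int_{T_n}^\infty g_k<-d\qquad\text{whenever } n\le k. \tag{2.2}$$

Recall from [1] that $\{g^-:g\in G\}$ is *strongly uniformly integrable* if for each $\varepsilon>0$ there is an integrable $h\ge0$ with $\int_{\{g^-\ge h\}}g^-\le\varepsilon$ for all $g\in G$. The condition of Dmitruk and Kuz'kina is

$$\liminf_{T\to\infty}\ \inf_{g\in G}\ \inf_{S>T}\int_T^S g\ \ge0. \tag{2.3}$$

**PROPOSITION 2.2.** *Strong uniform integrability of the negative parts implies* (2.3), *and* (2.3) *implies that $G$ has quasi-uniform tails.*

*Proof.* With $h$ as above, $\int_T^Sg\ge-\varepsilon-\int_T^\infty h$. Under (2.3), any sufficiently large $T_n$ serves for all $g\in G$ at once. ∎

**EXAMPLE 2.3.** Let $g_k=1_{[k,k+1)}-1_{[k+1,k+2)}$. Since $\int_{k+1}^\infty g_k=-1$, condition (2.3) fails. But $\int_T^\infty g_k=0$ unless $k<T<k+2$. Hence any two dates at distance at least $2$ serve for all $k$, and $\{g_k\}$ has quasi-uniform tails.

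The next result carries lower semicontinuity from bounded intervals to half-lines. It is related to the Fatou lemma of Kamihigashi [8], which rests on an iterated limit of tail integrals and is applied there in discrete time.

**THEOREM 2.4.** *Let $\gamma,g_k\in L_{1,\mathrm{loc}}$ satisfy $\int_T^S\gamma\le\liminf_k\int_T^Sg_k$ for all $0\le T<S<\infty$. If $\{g_k\}$ has quasi-uniform tails, then*

$$\int_T^\infty\gamma\le\liminf_{k\to\infty}\int_T^\infty g_k\qquad\text{for each }T\ge0.$$

*Proof.* Fix $T$. After passing to a subsequence, $\int_T^\infty g_k$ tends to the lower limit in question, which we call $\lambda$. Choose $T_n>T$ with $T_n\to\infty$ and $\int_T^{T_n}\gamma\to\int_T^\infty\gamma$.

Given $j$, apply Definition 2.1 to $(T_n)_{n\ge j}$ with $\varepsilon=1/j$. Only finitely many dates are involved, so some $n\ge j$ satisfies $\int_{T_n}^\infty g_k\ge-1/j$ for infinitely many $k$. Therefore

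$$\lambda\ge\liminf_k\int_T^{T_n}g_k-\frac1j\ge\int_T^{T_n}\gamma-\frac1j.$$

Let $j\to\infty$. ∎

The remaining three lemmas serve for the converse. Let $\mathscr E$ be the algebra of bounded measurable real functions on $[0,\infty)$ which have bounded variation on some half-line. For $v\in\mathscr E$, let $v(\infty)$ be its limit and $\operatorname{var}_Tv$ its variation on $[T,\infty)$. Note that $\operatorname{var}_Tv\to0$ as $T\to\infty$. For $g\in L_{1,\mathrm{loc}}$ put

$$\|g\|\equiv\sup_{T}\Big|\int_0^Tg\Big|.$$

**LEMMA 2.5.** *Suppose $\|g\|<\infty$ and $v\in\mathscr E$. Then $\|vg\|<\infty$, and*

$$\langle v,g\rangle\equiv v(\infty)\int_0^\infty g+\lim_{S\to\infty}\int_0^S(v-v(\infty))g$$

*exists and is linear in $v$. If $v(\infty)\ge0$, then $\langle v,g\rangle=\int_0^\infty vg$. If $v(\infty)>0$ and $G$ is a $\|\cdot\|$-bounded set with quasi-uniform tails, then $\{vg:g\in G\}$ has quasi-uniform tails.*

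*Proof.* When $\operatorname{var}_Tv$ is finite, integration by parts gives

$$\Big|\int_T^S(v-v(\infty))g\Big|\le4\|g\|\operatorname{var}_Tv\qquad(S\ge T).$$

By the Cauchy criterion the limit exists, and all assertions but the last follow. If $v(\infty)>0$, the same estimate shows that $\int_T^\infty vg-v(\infty)\int_T^\infty g\to0$ as $T\to\infty$, uniformly on $G$. This gives the last assertion, after finitely many $T_n$ have been discarded in Definition 2.1. ∎

Failure of uniform integrability can be put in a form parallel to (2.2).

**LEMMA 2.6.** *Let $G$ be bounded in $L_1([0,T])$, and suppose $\{g^-:g\in G\}$ is not uniformly integrable. Then there are $d>0$, $g_k\in G$ and measurable $F_n\subset[0,T]$ with $|F_n|\to0$ such that*

$$\int_{F_n}g_k<-d\qquad\text{whenever } n\le k.$$

*Proof.* There are $d>0$, $g_k\in G$ and $E_k\subset\{g_k<0\}$ with $|E_k|\le2^{-k}$ and $\int_{E_k}g_k<-3d$. Passing to a subsequence, we may assume that the integral of $|g_k|$ over $\bigcup_{j>k}E_j$ is less than $d$. The sets $D_k=E_k\setminus\bigcup_{j>k}E_j$ are then disjoint, and $\int_{D_k}g_k<-2d$.

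Rosenthal's lemma [17, Lemma I.4.1] states that, given a bounded sequence of measures $m_k$, disjoint sets $D_k$ and $d>0$, one can pass to a subsequence along which $|m_k|(\bigcup_{j\ne k}D_j)<d$ for all $k$. Apply it to $m_k=g_k\,dt$, and put $F_n=\bigcup_{j\ge n}D_j$. ∎

The last lemma is Simons' inequality [14], in the pointwise bounded form found in [16]. We include a proof, which follows Oja [15].

**LEMMA 2.7.** *Let $(h_n)$ be a pointwise bounded sequence of real functions on a nonempty set $P$. Let $H_n$ consist of the sums $\sum_{j\ge n}\mu_jh_j$ with $\mu_j\ge0$ and $\sum_{j\ge n}\mu_j=1$. If every member of $H_1$ attains its infimum on $P$, then*

$$\sup_{h\in H_1}\min_Ph\ \ge\ \inf_{p\in P}\liminf_{n\to\infty}h_n(p).$$

*Proof.* Call the left side $s$. We may assume $s<\infty$. Fix $\varepsilon>0$. Writing $v_n=\sum_{j=1}^n2^{-j}\psi_j$ and $v_0=0$, choose recursively $\psi_{n+1}\in H_{n+1}$ with

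$$\inf_P(2^nv_n+\psi_{n+1})\ge\sup_{\psi\in H_{n+1}}\inf_P(2^nv_n+\psi)-2^{-n-1}\varepsilon.$$

The supremum is finite because $v_n+2^{-n}\psi\in H_1$.

Let $\bar p$ minimize $v=\sum_j2^{-j}\psi_j\in H_1$, and put $\chi_n=2^n(v-v_n)\in H_{n+1}$. Since $2^nv_n+\chi_n=2^nv$ is minimal at $\bar p$, the choice of $\psi_{n+1}$ gives

$$\psi_{n+1}(\bar p)\ge\chi_n(\bar p)-2^{-n-1}\varepsilon.$$

As $\chi_{n+1}=2\chi_n-\psi_{n+1}$, we get $\chi_{n+1}(\bar p)\le\chi_n(\bar p)+2^{-n-1}\varepsilon$. Since $\chi_0=v$, for all $n$

$$\inf_{j>n}h_j(\bar p)\le\chi_n(\bar p)\le v(\bar p)+\varepsilon\le s+\varepsilon.\qquad∎$$

## 3. MAIN EXISTENCE RESULT

Let $\mathscr L$ be the Lebesgue $\sigma$-algebra on $[0,\infty)$ and $\mathscr B^m$ the Borel $\sigma$-algebra on $\mathbb R^m$. We are given multifunctions $A(t)\subset\mathbb R^m$ and $U(t,x)\subset\mathbb R^r$ such that the graph $\mathscr A$ of $A$ is $\mathscr L\times\mathscr B^m$-measurable and

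$$M\equiv\{(t,x,u):x\in A(t),\ u\in U(t,x)\}$$

is $\mathscr L\times\mathscr B^{m+r}$-measurable. We are also given $\mathscr L\times\mathscr B^{m+r}$-measurable functions $f:M\to\mathbb R^m$ and $f_0:M\to(-\infty,+\infty]$, and a closed set $X_0\subset\mathbb R^m$. The setting of [1] is the case $X_0=\mathbb R^m$.

The set $\Omega$ of admissible pairs consists of all $p=(x,u)$ with $x$ locally absolutely continuous, $u$ measurable, $x(0)\in X_0$, and

$$(t,x(t),u(t))\in M,\qquad\dot x(t)=f(t,x(t),u(t))\qquad\text{a.e.}$$

Put $g_p(t)\equiv f_0(t,x(t),u(t))$. The problem is to minimize over $\Omega$ the functional

$$I(p)\equiv\int_0^\infty g_p,$$

understood as in (2.1). We write $\Omega_\alpha\equiv\{p\in\Omega:I(p)\le\alpha\}$ for $\alpha\in\mathbb R$. For a sequence of pairs we write $p_k=(x_k,u_k)$ and $g_k=g_{p_k}$.

For $(t,x)\in\mathscr A$ let

$$Q(t,x)\equiv\{(z^0,z)\in\mathbb R^{1+m}:z^0\ge f_0(t,x,u),\ z=f(t,x,u)\text{ for some }u\in U(t,x)\}.$$

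The structural assumptions, for all $t\ge0$ and $x\in A(t)$, are

$$A(t)\text{ is closed}, \tag{3.1}$$

$$Q(t,x)=\bigcap_{\delta>0}\operatorname{cl}\bigcup\{Q(t,x'):x'\in A(t),\ |x'-x|\le\delta\}, \tag{3.2}$$

$$Q(t,x)\text{ is convex}. \tag{3.3}$$

Condition (3.2) is property (K). For a set $\Sigma\subset\Omega$ we consider the following conditions:

$$\{x(0):p\in\Sigma\}\text{ is bounded}, \tag{3.4}$$

$$\{\dot x:p\in\Sigma\}\text{ is locally uniformly integrable}, \tag{3.5}$$

$$\{g_p^-:p\in\Sigma\}\text{ is locally uniformly integrable}, \tag{3.6}$$

$$\{g_p:p\in\Sigma\}\text{ has quasi-uniform tails}. \tag{3.7}$$

If $I<+\infty$ on $\Sigma$ and (3.6) holds, then each $g_p$ is locally integrable, so (3.7) makes sense.

We begin with lower closure.

**THEOREM 3.1.** *Suppose* (3.1)–(3.3) *hold, and let $\{p_k\}\subset\Omega_\alpha$ satisfy* (3.4)–(3.7). *Then there are $p_0\in\Omega$ and a subsequence along which $x_k\to x_0$ pointwise and*

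$$\int_T^\infty g_0\le\liminf_{k\to\infty}\int_T^\infty g_k\qquad\text{for each }T\ge0.$$

*Proof.* Fix $T$, and use (3.7) with $T_n=T+n$ and $\varepsilon=1$. There is $N$ such that each $k$ admits an $n\le N$ with $\int_0^{T+n}g_k\le\alpha+1$. Hence

$$\int_0^Tg_k^+\le\alpha+1+\int_0^{T+N}g_k^-,$$

and the right side is bounded in $k$ by (3.6).

Lemma A in Appendix A now gives a subsequence with $x_k\to x_0$ pointwise, a pair $p_0\in\Omega$, and a function $\gamma\in L_{1,\mathrm{loc}}$ with $g_0\le\gamma$, such that $\int_E\gamma\le\liminf_k\int_Eg_k$ for all bounded measurable $E$. Apply Theorem 2.4. ∎

**THEOREM 3.2.** *Suppose* (3.1)–(3.3) *hold, and that for some $\alpha\in\mathbb R$ the set $\Omega_\alpha$ is nonempty and satisfies* (3.4)–(3.7). *Then $I$ attains its infimum on $\Omega$, and this infimum is finite.*

*Proof.* Apply Theorem 3.1, with $T=0$, to a minimizing sequence in $\Omega_\alpha$. The resulting pair $p_0$ is optimal, so it lies in $\Omega_\alpha$. By (3.6) and (3.7), $g_0$ is locally integrable and $\int_T^\infty g_0\ge-1$ for some $T$. Thus $I(p_0)>-\infty$. ∎

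*Remark 3.3.* For attainment alone it is enough that one minimizing sequence in $\Omega_\alpha$ satisfies (3.4)–(3.7).

*Remark 3.4.* Condition (3.7) can be checked one trajectory at a time. Let $\Omega_\alpha$ satisfy (3.4)–(3.6). Suppose there is a real function $\Phi(t,x)$, upper semicontinuous in $x\in\mathbb R^m$, such that

$$\int_T^\infty g_p\ge-\Phi(T,x(T))\qquad(p\in\Omega_\alpha,\ T\ge0).$$

Suppose also that $\limsup_{T\to\infty}\Phi(T,x_0(T))\le0$ whenever $x_0$ is the pointwise limit of a sequence of trajectories from $\Omega_\alpha$. Then $\Omega_\alpha$ satisfies (3.7).

Indeed, let (2.2) hold with $p_k\in\Omega_\alpha$. By (3.4) and (3.5), a subsequence of $(x_k)$ converges pointwise to some $x_0$. Then $\Phi(T_n,x_0(T_n))\ge d$ for every $n$, a contradiction. The function $\Phi$ plays the part of a storage function in the sense of Willems [19].

We turn to the converse. Let $\Pi$ be the set of pairs $\pi=(w,b)$ in which $w\in\mathscr E$, $\inf w>0$, and $b:[0,\infty)\to\mathbb R^m$ is bounded and measurable with bounded support. Give $\Pi$ the topology of uniform convergence, and define

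$$I_\pi(p)\equiv\int_0^\infty(wg_p+b\cdot\dot x),\qquad\beta(\pi)\equiv\inf_\Omega I_\pi.$$

One may think of $w$ as a change in the discount factor and of $b$ as a price on net investment. The original problem is $\pi=(1,0)$.

The perturbed problem has the cost function $wf_0+b\cdot f$. Its sets $Q$ are the images of the original ones under the linear automorphism $(z^0,z)\mapsto(w(t)z^0+b(t)\cdot z,\,z)$. It therefore inherits (3.2) and (3.3).

Finally, define the value function of the original problem by

$$V(T,\xi)\equiv\inf\Big\{\int_T^\infty g_p:p\in\Omega,\ I(p)\text{ finite},\ x(T)=\xi\Big\}.$$

**THEOREM 3.5.** *Suppose* (3.1)–(3.3) *hold and $X_0$ is compact. Let $O\subset\Pi$ be an open set on which $\beta$ is finite. Then the following are equivalent.*

(a) *For every $\pi\in O$, the functional $I_\pi$ attains its infimum.*

(b) *For every $\pi\in O$, every sequence in $\Omega$ along which $I_\pi$ is finite and tends to $\beta(\pi)$ satisfies* (3.5)–(3.7).

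*If $O=\Pi$, they are also equivalent to each of the following.*

(c) *Every $\Omega_\alpha$ satisfies* (3.5)–(3.7).

(d) *Every $\Omega_\alpha$ satisfies* (3.5) *and* (3.6). *For all $\alpha$ and $T$, the restriction of $V(T,\cdot)$ to $\{x(T):p\in\Omega_\alpha\}$ is lower semicontinuous. For every pair with $I(p)$ finite,*

$$\liminf_{T\to\infty}V(T,x(T))\ge0. \tag{3.8}$$

Two lemmas precede the proof. Let

$$P\equiv\{p\in\Omega:g_p\in L_{1,\mathrm{loc}},\ \|g_p\|<\infty\}.$$

The first lemma shows that finiteness of $\beta$ already yields a priori bounds.

**LEMMA 3.6.** *Let $\beta$ be finite on the open set $O$, and let $\pi=(w,b)\in O$. Then $I_\pi$ is finite on $P$ and equals $+\infty$ on $\Omega\setminus P$. For each $\alpha$ and $T$, the quantities $\|g_p\|$, $\int_0^T|g_p|$ and $\int_0^T|\dot x|$ are bounded on $\{I_\pi\le\alpha\}$.*

*Proof.* Finiteness on $P$ follows from Lemma 2.5. Suppose $I_\pi(p)<+\infty$. Then $I_\pi(p)$ is finite. So $wg_p$ is locally integrable, and $z(T)=\int_0^Twg_p$ is bounded above, say by $K\ge0$.

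Suppose $z$ is not bounded below. Choose $S_n$ with $z(S_n)\le-4^n$, and put $v=\sum_{n\ge1}2^{-n}1_{[0,S_n)}$. For small $s>0$ we have $\pi'=((1+sv)w,b)\in O$. For $T\ge S_n$,

$$\int_0^T(1+sv)wg_p=z(T)+s\sum_j2^{-j}z(\min(T,S_j))\le(1+s)K-s2^n.$$

Hence $I_{\pi'}(p)=-\infty$, which is impossible. So $\|wg_p\|<\infty$. Since $1/w\in\mathscr E$, Lemma 2.5 gives $p\in P$.

Now let $v\in\mathscr E$, and let $c:[0,\infty)\to\mathbb R^m$ be bounded and measurable with bounded support. For $p\in P$ the expression

$$\Lambda_p(v,c)\equiv\langle v,g_p\rangle+\int_0^\infty c\cdot\dot x$$

is linear in $(v,c)$, and it equals $I_{(v,c)}(p)$ when $(v,c)\in\Pi$. For small $s>0$ both $\pi\pm s(v,c)$ lie in $O$. So on $\{I_\pi\le\alpha\}$,

$$\pm s\Lambda_p(v,c)\ge\beta(\pi\pm s(v,c))-\alpha.$$

Thus $\Lambda_p(v,c)$ is bounded on this set for each fixed $(v,c)$.

Let $v$ and $c$ range over the bounded measurable functions supported in $[0,T]$. The uniform boundedness principle gives the bounds on $\int_0^T|g_p|$ and $\int_0^T|\dot x|$.

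Next let $(q_n)$ enumerate the positive rationals, and take $c=0$ and $v=\sum_na_n1_{[0,q_n)}$ with $a\in\ell_1$. By dominated convergence, $\Lambda_p(v,0)=\sum_na_n\int_0^{q_n}g_p$. The uniform boundedness principle on $\ell_1$ gives the bound on $\|g_p\|$. ∎

By a *test sequence* we mean a sequence of functions $r_n$ on $P$ of one of the three forms

$$r_n(p)=\int_{T_n}^\infty g_p,\qquad r_n(p)=\int_{F_n}g_p,\qquad r_n(p)=\int_{F_n}e\cdot\dot x.$$

Here $T_n\to\infty$, the $F_n$ are measurable subsets of one bounded interval with $|F_n|\to0$, and $e$ is a fixed unit vector. Every test sequence is pointwise bounded, and

$$\liminf_{n\to\infty}r_n(p)\ge0\qquad\text{for each }p\in P. \tag{3.9}$$

For the first form this follows from $r_n(p)=I(p)-\int_0^{T_n}g_p$ and (2.1). For the other two it follows from absolute continuity of the integral.

**LEMMA 3.7.** *Suppose $I_{\pi'}$ attains a finite minimum for every $\pi'$ in the open set $O$. Let $\pi=(w,b)\in O$. Let $\eta>0$ be such that $O$ contains every $(w+v,b+c)\in\Pi$ with $0\le v\le\eta$ and $|c|\le\eta$. Suppose that $(r_n)$ is a test sequence, that $\kappa\ge0$ and $d>0$, and that $p_k\in P$ satisfy*

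$$\limsup_kI_\pi(p_k)\le\beta(\pi)+\kappa,\qquad r_n(p_k)<-d\quad\text{whenever }n\le k.$$

*Then $\eta d\le\kappa$.*

*Proof.* Let $\mu_n\ge0$ and $\sum\mu_n=1$. According to the form of $r_n$, let $(v,c)$ be

$$\Big(\sum\mu_n1_{[T_n,\infty)},\,0\Big),\qquad\Big(\sum\mu_n1_{F_n},\,0\Big),\qquad\text{or}\qquad\Big(0,\,e\sum\mu_n1_{F_n}\Big).$$

In each case $\Lambda_p(v,c)=\sum\mu_nr_n(p)$ on $P$. In the first case $v$ is nondecreasing with limit $1$, and

$$\langle v,g_p\rangle=I(p)-\sum\mu_n\int_0^{T_n}g_p.$$

Therefore $I_\pi+\eta\sum\mu_nr_n$ is the restriction to $P$ of $I_{\pi+\eta(v,c)}$. By the hypothesis and Lemma 3.6, it attains its infimum on $P$.

So Lemma 2.7 applies to $h_n=I_\pi-\beta(\pi)+\eta r_n$. By (3.9), for each $\varepsilon>0$ there is a choice of $(\mu_n)$ with

$$I_\pi(p)-\beta(\pi)+\eta\sum_n\mu_nr_n(p)\ge-\varepsilon\qquad\text{for all }p\in P. \tag{3.10}$$

By Lemma 3.6, $|r_n(p_k)|$ has a bound $K$ independent of $n$ and $k$. Hence

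$$\sum_n\mu_nr_n(p_k)\le-d\sum_{n\le k}\mu_n+K\sum_{n>k}\mu_n\longrightarrow-d.$$

Putting $p=p_k$ in (3.10) and letting $k\to\infty$, we get $\kappa-\eta d\ge-\varepsilon$. ∎

*Proof of Theorem 3.5.* We first make an observation. Let $\pi\in O$, and let $\Sigma\subset\{I_\pi\le\alpha\}$ violate one of (3.5)–(3.7). Then there are a test sequence, $d>0$ and $p_k\in\Sigma$ with

$$r_n(p_k)<-d\qquad\text{whenever } n\le k. \tag{3.11}$$

For (3.7) this is (2.2). For (3.6) and (3.5), apply Lemma 2.6 to the functions $g_p$, or to a suitable component of $\dot x$ or of $-\dot x$. The required $L_1$-bounds come from Lemma 3.6.

(a) ⇒ (b). Let $\Sigma$ be the set of terms of a sequence as in (b), and suppose (3.11) holds. By (3.9), no pair occurs infinitely often among the $p_k$. Hence $I_\pi(p_k)\to\beta(\pi)$. As $O$ is open, Lemma 3.7 applies with some $\eta>0$ and with $\kappa=0$. This contradicts $d>0$.

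(b) ⇒ (a). Take a sequence as in (b). We check (3.4)–(3.7) for the perturbed cost function. Condition (3.4) holds because $X_0$ is compact, and (3.5) is unchanged. Condition (3.6) follows from

$$(wg_k+b\cdot\dot x_k)^-\le wg_k^-+|b|\,|\dot x_k|.$$

Condition (3.7) follows from Lemmas 2.5 and 3.6, since $b$ vanishes for large $t$. Theorem 3.1, applied to the perturbed problem, gives a minimizer.

From now on $O=\Pi$. In particular, $P$ is the set of pairs for which $I$ is finite.

(a) ⇒ (c). Suppose (3.11) holds with $p_k\in\Omega_\alpha$. Lemma 3.7 applies with $\pi=(1,0)$, $\kappa=\alpha-\beta(1,0)$ and every $\eta>0$. For large $\eta$ this is a contradiction.

(c) ⇒ (b). By Lemma 3.6, $\|g_p\|$ is bounded along any sequence as in (b). The sequence therefore lies in some $\Omega_\alpha$.

(c) ⇒ (d). If $p,p'\in P$ have the same state at time $T$, then following $p$ until $T$ and $p'$ afterwards gives a pair in $P$. Consequently $V(T,x(T))$ is finite for $p\in P$, being at least $\beta(1,0)-\int_0^Tg_p$.

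Let $p_k\in\Omega_\alpha$ and $x_k(T)\to\xi$. Pass to a subsequence along which $V(T,x_k(T))$ tends to its lower limit. By changing $p_k$ after time $T$, without raising its cost, we can arrange that

$$\int_T^\infty g_k\le V(T,x_k(T))+1/k.$$

Theorem 3.1 gives $p_0\in\Omega_\alpha$ with $x_0(T)=\xi$ and $\int_T^\infty g_0\le\lim_kV(T,x_k(T))$. This proves the lower semicontinuity.

Suppose (3.8) fails for some $p\in P$. Then there are $d>0$ and $T_n\uparrow\infty$ with $V(T_n,x(T_n))<-2d$. Since $\|g_p\|<\infty$, we may pass to a subsequence for which $|\int_{T_n}^{T_k}g_p|\le d$ whenever $n\le k$. Let $p_k$ follow $p$ until $T_k$ and then continue at a cost less than $-2d$. Then $I(p_k)\le\|g_p\|$ and (2.2) holds. This contradicts (c).

(d) ⇒ (c). Suppose (2.2) holds with $p_k\in\Omega_\alpha$. By Lemma 3.6, $\|g_k\|\le K$ for some $K\ge\alpha$, and $(g_k)$ is bounded in each $L_1([0,T])$. Lemma A gives a subsequence and $p_0\in\Omega$ with $x_k\to x_0$ pointwise and $\int_0^Tg_0\le K$ for all $T$. Thus $p_0$ and all the $p_k$ lie in $\Omega_K$. By lower semicontinuity,

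$$V(T_n,x_0(T_n))\le\liminf_kV(T_n,x_k(T_n))\le-d\qquad\text{for every }n.$$

This contradicts (3.8). ∎

*Remark 3.8.* Relation (3.8) is a one-sided form of the boundary condition at infinity familiar from dynamic programming [18, Section 4.1], where it serves to verify optimality. In Theorem 3.5 it appears as part of a necessary and sufficient condition for existence.

We now compare Theorem 3.2 with earlier results.

Besov's theorem [4, Theorem 1] assumes (3.1)–(3.6) and (2.3), the last two conditions of which, (3.6) and (2.3), are imposed on all of $\Omega$. It also assumes continuity of $f(t,\cdot,\cdot)$, lower semicontinuity of $f_0(t,\cdot,\cdot)$ and closedness of the sections of $M$. Under these assumptions every improper integral exists [4, Proposition 2], so his functional is $I$. His theorem follows from Proposition 2.2 and Theorem 3.2, and the three regularity assumptions are not used. The minorant with convergent improper integral required by Bogusz [5] likewise implies (2.3).

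Balder's theorem [1, Theorem 3.6] concerns the Lebesgue integral $\int g_p^+-\int g_p^-$. It is recovered as follows. Along a minimizing sequence in his level set, the $g_k^-$ are strongly uniformly integrable. So $g_k^-$, and then $g_k^+$, are bounded in $L_1([0,\infty))$, and the two notions of integral agree on the sequence. Condition (3.6) holds by [1, Proposition 2.4], and (3.7) by Proposition 2.2. Hence Theorem 3.1 applies. The function $\gamma$ in its proof satisfies $\int_0^\infty\gamma^+\le\sup_k\int_0^\infty g_k^+<\infty$. The two integrals therefore agree at $p_0$ too, and $p_0$ is optimal in Balder's sense.

The first example below is a class of nonlinear problems covered by Theorem 3.2 in which (2.3), and hence strong uniform integrability, fails at every level above the infimum.

**EXAMPLE 3.9.** Let $X_0=\{\xi_0\}$, let the state and control be unconstrained, and put

$$f=a(x)+B(x)u,\qquad f_0=|u|^2-|x|^2.$$

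Here $a$ and $B$ are continuous, $|a(x)|\le L|x|$, $|B(x)|\le L$ and $B(0)\ne0$. Assume that the system has $L_2$-gain less than one, in the following sense. There are $\theta\in[0,1)$ and an upper semicontinuous $\Phi:\mathbb R^m\to[0,\infty)$ with $\Phi(0)=0$ such that

$$\int_T^S|x|^2\le\theta\int_T^S|u|^2+\Phi(x(T))$$

for all admissible pairs and all $T<S$. For instance, if $x\cdot a(x)\le-\lambda|x|^2$ with $\lambda>1$, and $|B|\le1$, one can take $\theta=\lambda^{-2}$ and $\Phi(x)=|x|^2/\lambda$.

Conditions (3.1)–(3.3) hold, because $f_0$ is convex and coercive in $u$ and $f$ is affine in $u$. The control $u=0$ shows that $\Omega_0$ is nonempty. From

$$\int_T^Sg_p\ge(1-\theta)\int_T^S|u|^2-\Phi(x(T))$$

we see that on each $\Omega_\alpha$ the functions $u$, and hence $x$ and $\dot x$, are bounded in $L_2([0,\infty))$. This gives (3.4)–(3.6). Any pointwise limit of a sequence of such trajectories is square integrable and uniformly continuous, so it tends to $0$. Remark 3.4 gives (3.7), and an optimal pair exists.

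Now let $\alpha>\inf I$, and take $p$ with $I(p)<\alpha$. Choose a unit vector $e$ with $B(0)e\ne0$. Take $s\in(0,\alpha-I(p))$ so small that every solution of $\dot x=a(x)+B(x)e$ which starts in $\{|x|\le s^2\}$ has norm at least $d=s|B(0)e|/2$ after time $s$.

Follow $p$ until time $T$, use $u=e$ on $[T,T+s]$, and use $u=0$ afterwards. For all large $T$ this pair lies in $\Omega_\alpha$, and $|x(t)|\ge d\exp(-L(t-T-s))$ for $t\ge T+s$. Its cost after time $T+s$ is thus at most $-d^2/(2L)$, however large $T$ is. So (2.3) fails on $\Omega_\alpha$.

The second example shows that (3.7) can be neither replaced by (2.3) nor omitted in Theorem 3.5(c).

**EXAMPLE 3.10.** A commodity is bought, stored and sold:

$$\dot x=u,\qquad|u|\le1,\qquad0\le x\le1,\qquad x(0)=0,\qquad f_0=u+\sigma x,$$

with storage cost $\sigma\in\{0,1\}$. Conditions (3.1)–(3.6) hold. Since $\|u\|\le1$, the estimate in the proof of Lemma 2.5 shows that $\beta$ is finite on $\Pi$.

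Let $\sigma=1$. Then $\int_T^\infty g_p\ge-x(T)$, and $\int_0^\infty x\le\alpha$ on $\Omega_\alpha$. The trajectories are $1$-Lipschitz, so Remark 3.4 applies with $\Phi(t,x)=x$. Hence every $I_\pi$ has a minimizer. On the other hand, a late tent-shaped trajectory with slopes $\pm1$ and height $h\le1$ has total cost $h^2$, while its cost after the peak is $-h+h^2/2$. So (2.3) fails on $\Omega_\alpha$ for every $\alpha>0=\inf I$.

Let $\sigma=0$ and $\pi=(2-e^{-t},0)$. Then

$$I_\pi(p)=2\limsup_{T\to\infty}x(T)-\int_0^\infty e^{-t}x(t)\,dt.$$

The infimum is approached by filling the store at once and selling ever later. It is not attained.

## 4. CONCLUSION

Under closed state constraints, convexity and property (K), the hypothesis at infinity in the theorems of Balder and Besov can be reduced to quasi-uniformity of the tails. For a compact set of initial states and finite optimal values, no further reduction is possible if existence is to persist under perturbations from $\Pi$. Quasi-uniformity and the two local integrability conditions must then hold along every minimizing sequence. If all perturbations are allowed, they must hold on every level set.

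We do not claim that these conditions are necessary for an isolated problem, or that convexity and property (K) are necessary.

## APPENDIX A

The following local result is of a well-known type, and the method of proof is that of [20].

**LEMMA A.** *Suppose* (3.1)–(3.3) *hold. Let $\{p_k\}\subset\Omega$ satisfy* (3.4)–(3.6), *with $\sup_k\int_0^Tg_k^+<\infty$ for each $T$. Then there are a subsequence, a pair $p_0\in\Omega$ and $\gamma\in L_{1,\mathrm{loc}}$ such that $x_k\to x_0$ pointwise, $g_0\le\gamma$ a.e., and*

$$\int_E\gamma\le\liminf_k\int_Eg_k\qquad\text{for every bounded measurable }E.$$

*Proof.* By the Dunford–Pettis theorem and a diagonal argument, we may assume that $x_k(0)$ converges and that $\dot x_k$ converges weakly in each $L_1([0,T])$. Then $x_k\to x_0$ pointwise, where $x_0$ is locally absolutely continuous and $\dot x_0$ is the weak limit. Also $x_0(0)\in X_0$, and $x_0(t)\in A(t)$ a.e. by (3.1).

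The functions $\zeta_k=(g_k,\dot x_k)$ are bounded in each $L_1([0,T])$. The fundamental theorem on Young measures [20, 21] gives a subsequence and a measurable family $(\nu_t)$ of probability measures on $\mathbb R^{1+m}$ such that

$$\int_E\!\int\psi(t,\zeta)\,\nu_t(d\zeta)\,dt\le\liminf_k\int_E\psi(t,\zeta_k(t))\,dt. \tag{A.1}$$

This holds for every bounded measurable $E$ and every real $\psi$, measurable in $t$ and continuous in $\zeta$, for which the functions $\psi^-(\cdot,\zeta_k(\cdot))$ are uniformly integrable over $E$.

Taking $\psi=|\zeta|$ shows that $\nu_t$ has a barycenter $(\gamma(t),\xi(t))$ for a.e. $t$, and that this is locally integrable in $t$. Taking for $\psi$ the first coordinate gives the asserted inequality, by (3.6). Taking the other coordinates, with both signs, gives $\xi=\dot x_0$, by (3.5).

Next take

$$\psi(t,\zeta)=\min\big(1,\operatorname{dist}(\zeta,\{\zeta_j(t):j\ge n\})\big).$$

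The right side of (A.1) vanishes. So for a.e. $t$ the measure $\nu_t$ is carried by $\bigcap_n\operatorname{cl}\{\zeta_j(t):j\ge n\}$. Since $\zeta_j(t)\in Q(t,x_j(t))$ and $x_j(t)\to x_0(t)$, this set lies in $Q(t,x_0(t))$ by (3.2). The latter set is closed and convex, so it contains the barycenter $(\gamma(t),\dot x_0(t))$.

Consequently the $\mathscr L\times\mathscr B^r$-measurable set

$$\{(t,u):(t,x_0(t),u)\in M,\ f(t,x_0(t),u)=\dot x_0(t),\ f_0(t,x_0(t),u)\le\gamma(t)\}$$

has a nonempty section at a.e. $t$. Such a set admits a measurable selection $u_0$, by the von Neumann–Aumann theorem [22, Theorem III.22]. Take $p_0=(x_0,u_0)$. ∎

## APPENDIX B

For exponential discounting, and with the cost taken as a *lower* limit, a bound on the signed finite horizon costs can take the place of any tail condition. Regard $f_0$ as an undiscounted cost, and put

$$J_\rho(p)\equiv\liminf_{T\to\infty}\int_0^Te^{-\rho t}g_p,$$

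$$\rho^*\equiv\inf\Big\{\rho\in\mathbb R:\inf_{p\in\Omega,\ T\ge0}\int_0^Te^{-\rho t}g_p>-\infty\Big\}.$$

The idea of a critical discount rate is familiar from growth theory; see Brock and Gale [23]. Say that the system *can be stopped* if, for every $p\in\Omega$ and every $T$, some admissible pair agrees with $p$ on $[0,T]$ and has nonpositive running cost afterwards.

**THEOREM B.** *Suppose* (3.1)–(3.3) *hold. If $\rho>\rho^*$ and some set $\{J_\rho\le\alpha\}$ is nonempty and satisfies* (3.4)–(3.6), *then $J_\rho$ attains a finite minimum. If $\rho<\rho^*$ and the system can be stopped, then $\inf J_\rho=-\infty$.*

*Proof.* The second assertion is immediate from the definitions. For the first, choose $\rho_0<\rho$ and $K$ such that

$$z_p(T)\equiv K+\int_0^Te^{-\rho_0t}g_p\ge0\qquad\text{for all }p\text{ and }T.$$

Put $\delta=\rho-\rho_0$. If $g_p$ is locally integrable, integration by parts gives

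$$\int_0^Te^{-\rho t}g_p=e^{-\delta T}z_p(T)+\delta\int_0^Te^{-\delta t}z_p(t)\,dt-K.$$

When $e^{-\delta t}z_p(t)$ is integrable, its lower limit at infinity is zero. Therefore

$$J_\rho(p)=\delta\int_0^\infty e^{-\delta t}z_p(t)\,dt-K. \tag{B.1}$$

This holds for all $p\in\Omega$, since in the remaining cases both sides are $+\infty$. In particular $J_\rho\ge-K$.

Let $(p_k)$ be a minimizing sequence in $\{J_\rho\le\alpha\}$. By (B.1), for each $T$ there are $S_k\in[T,T+1]$ such that $z_{p_k}(S_k)$ is bounded in $k$. Together with (3.6), this bounds $\int_0^Tg_k^+$. Lemma A, applied to the cost function $e^{-\rho_0t}f_0$, gives a subsequence and $p_0\in\Omega$ with $z_{p_0}\le\liminf_kz_{p_k}$ pointwise. By (B.1) and Fatou's lemma, $p_0$ is optimal. ∎

Thus, for a system which can be stopped and which satisfies the above hypotheses at each rate $\rho>\rho^*$, there is at most one discount rate at which the value is finite but not attained.
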